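# CONVERGENCE OF SUMT WITHOUT PARAMETERS BY CONTRACTION TOWARD A SOLUTION

Claude

*Autonomous unpublished manuscript*

A short, direct proof is given of the Fiacco–McCormick convergence theorem for the parameter-free minimization technique, under its original conditions for convex programs. Contracting the first minimizing point toward a solution supplies a trial point for every later subproblem. One comparison then shows that each step removes at least a fixed fraction of the remaining error in the objective function.

---

THE PROBLEM under study, with $x\in\mathbb R^n$ and $m\ge 1$, is

$$(A):\quad \text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0\qquad(i=1,\dots,m).$$

Fiacco and McCormick [1] attack it by means of the function

$$Q(x,x^k)\equiv\frac1{f(x^k)-f(x)}+\sum_{i=1}^m\frac1{g_i(x)}.$$

Their process starts from a point $x^0$ at which every $g_i$ is positive. It takes for $x^{k+1}$ the minimizer of $Q(x,x^k)$ among the points at which all $m+1$ denominators are positive, and stops if there are no such points. Their main theorem says that, for convex programs satisfying conditions C1–C6 below, the process is well defined and $f(x^k)$ tends to the optimal value.

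The proof in reference 1 is indirect. It supposes that the limit of $f(x^k)$ is too large, selects an interior point with a better value, and waits until the steps are small enough to give a contradiction. Danskin [2] shortened this argument and freed it from convexity; his is the simplest earlier proof known to me. The process belongs to Huard's class of methods of centers, for which a general convergence theory is given in reference 3.

The proof below rests on a different observation. Place a solution at the origin and make the optimal value zero. Then each subproblem contains a copy of the first, shrunk by the factor $\lambda=f(x^k)/f(x^0)$, and the shrinking multiplies $Q$ by at most $1/\lambda$. Since $Q$ dominates the reciprocal of the decrease in $f$, that decrease is at least proportional to $f(x^k)$.

The ingredients have precedents. Bounding the decrease in $f$ through the value of $Q$ at a trial point is common to references 1 and 2. The existence argument amounts to maximizing $1/Q$, which vanishes on the boundary, in the manner of Huard. Contraction toward an optimum is a classical device in the analysis of the center-of-gravity method (see reference 4, Theorem 2.1). Linear rates are known for methods of centers under various assumptions [5, 6, 7], and convexity is used to similar effect for a level-set method in reference 8. What is offered here is the use of the contraction to prove the theorem of reference 1; no priority is claimed for linear convergence itself.

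The next section states and proves the theorem. The third treats Danskin's nonconvex version, and the last compares the proofs.

## THE CONVERGENCE THEOREM

THE NOTATION is

$$R\equiv\{x\mid g_i(x)\ge0,\text{ all }i\},\qquad R_k\equiv\{x\mid f(x)\le f(x^k)\},$$

with $R^0$ and $R_k^0$ the sets defined by the corresponding strict inequalities. The conditions are those of reference 1.

C1. $R^0$ is not empty.

C2. $f$ and all the $g_i$ have continuous first derivatives.

C3. Each set $R\cap R_k$ is bounded.

NOTE. By C2 and C3, the set $R\cap R_k$, which contains $x^k$, is compact. Hence $f$ attains its least value $v_0$ on $R$ at some point $\bar x$.

C4. $f$ is convex.

C5. Each $g_i$ is concave.

C6. Each $Q(x,x^k)$ is strictly convex on $R^0\cap R_k^0$.

THEOREM 1. *Assume* C1–C6, *and let $x^0\in R^0$. Then:*

(a) *If $R^0\cap R_k^0\ne\emptyset$, the function $Q(x,x^k)$ has exactly one minimizer $x^{k+1}$ on this set, and $\nabla Q(x^{k+1},x^k)=0$.*

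(b) *If the process does not stop, $f(x^k)\to v_0$. Indeed, every step taken satisfies*

$$f(x^{k+1})-v_0\le(1-c)\,[f(x^k)-v_0],\qquad c\equiv\frac1{[f(x^0)-v_0]\,Q(x^1,x^0)}>0.\tag{1}$$

(c) *If $R^0\cap R_k^0=\emptyset$, so that the process stops at $x^k$, then $f(x^k)=v_0$ and $\nabla f(x^k)=0$.*

*Proof.* Translate $x$ and subtract a constant from $f$ so that $\bar x=0$ and $f(0)=v_0=0$. This does not affect the process or the values of $Q$. Since $g_i(0)\ge0$, conditions C4 and C5 give

$$f(\lambda x)\le\lambda f(x),\qquad g_i(\lambda x)\ge\lambda g_i(x)\qquad(0<\lambda\le1).\tag{2}$$

(a) With $1/0=+\infty$, the function $Q(x,x^k)$ maps the compact set $R\cap R_k$ continuously into $(0,+\infty]$, and so attains a minimum. It is finite exactly on the nonempty open set $R^0\cap R_k^0$. The minimizer therefore lies in that set, and the gradient vanishes there. It is unique by C6.

(b) Since $f(x^0)\ge f(x^k)>f(x^{k+1})\ge0$, the number $\lambda\equiv f(x^k)/f(x^0)$ lies in $(0,1]$. By (2),

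$$f(x^k)-f(\lambda x^1)\ge\lambda\,[f(x^0)-f(x^1)]>0,\qquad g_i(\lambda x^1)\ge\lambda g_i(x^1)>0.$$

Thus $\lambda x^1\in R^0\cap R_k^0$, and

$$\frac1{f(x^k)-f(x^{k+1})}\le Q(x^{k+1},x^k)\le Q(\lambda x^1,x^k)\le\frac{Q(x^1,x^0)}{\lambda}=\frac1{c\,f(x^k)}.$$

Taking reciprocals gives (1). Hence $0\le f(x^k)\le(1-c)^kf(x^0)\to0$.

(c) If $f(x^k)>0$, then $x^k/2\in R^0\cap R_k^0$ by (2). So this set can be empty only if $f(x^k)=0$. In that case $x^k$ minimizes $f$ on the open set $R^0$, and $\nabla f(x^k)=0$. ∎

## RELATION BETWEEN THE CONVEX AND NONCONVEX CASES

THEOREM 1 is now fully proved, and nothing in this section is needed for it. Danskin's version concerns a metric space, where no contraction is available. For completeness, his result is obtained here by putting the argument of references 1 and 2 in direct form. Only the arrangement differs from theirs.

THEOREM 2. *Let $f,g_1,\dots,g_m$ be real functions on a set $D$, with every $g_i$ positive. Let $\{x^k\}$ be an infinite sequence in $D$ such that each $x^{k+1}$ minimizes $Q(x,x^k)$ over $\{x\in D\mid f(x)<f(x^k)\}$. Then $f(x^k)$ decreases to $\inf_D f$.*

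*Proof.* Given $t>\inf_D f$, take $y\in D$ with $f(y)<t$. As long as $f(x^k)\ge t$, the point $y$ is admissible, and

$$\frac1{f(x^k)-f(x^{k+1})}\le Q(x^{k+1},x^k)\le Q(y,x^k)\le\frac1{t-f(y)}+\sum_{i=1}^m\frac1{g_i(y)}.$$

The right side does not depend on $k$, so every such step lowers $f$ by at least a fixed positive amount. The decreasing sequence $f(x^k)$ therefore passes below $t$. ∎

In reference 2 the functions are continuous, the feasible set $K$ is compact, and $f$ is assumed to come arbitrarily close to $\min_K f$ on the interior $K^0$, where the $g_i$ are understood to be positive. Theorem 2 with $D=K^0$ gives $f(x^k)\to\min_K f$. By continuity, every limit of a subsequence of $\{x^k\}$ is then a solution, which is Danskin's conclusion.

The rate (1) does not extend to this setting. Take $n=m=1$, $f(x)=x$, and $g_1(x)=x^3$, so that every condition except C5 holds. The equation $\nabla Q=0$ reads

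$$x^k-x^{k+1}=(x^{k+1})^2/\sqrt3.$$

Since $x^k\to0$, it follows that $x^{k+1}/x^k\to1$.

## ADVANTAGES OF THE CONTRACTION PROOF

THE EARLIER proofs of part (b) proceed in four stages. They show that the steps $f(x^k)-f(x^{k+1})$ tend to zero, suppose a gap between the limit and $v_0$, find an interior point within that gap, and choose tolerances and an index that produce a contradiction. The present proof has none of these stages. It evaluates $Q$ at one explicit point, and the resulting inequality holds from the first step.

The earlier proofs also need to know that interior points approximate the optimal value. Reference 1 uses, in both (b) and (c), the fact that $R$ is the closure of $R^0$. Reference 2 makes the approximation a hypothesis, and takes the existence of the minimizers for granted. To deduce Theorem 1 from Danskin's theorem, or from Theorem 2, these matters must still be settled. Here no approximation argument is required, because (2) yields both (b) and (c) directly, and the proof of (a) needs no auxiliary compact set.

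Finally, the shorter argument gives more. References 1 and 2 state no rate, whereas (1) gives a geometric one under the same conditions C1–C6. No faster order holds in general, since $f(x)=g_1(x)=x$ gives $x^{k+1}=x^k/2$.

## REFERENCES

References 3 and 5–8 are cited for credit only, on the basis of abstracts, secondary accounts, or recollection. No proof above depends on a cited result.

1. A. V. Fiacco and G. P. McCormick, "The Sequential Unconstrained Minimization Technique (SUMT) without Parameters," *Opns. Res.* **15**, 820–827 (1967).
2. J. M. Danskin, "Note on 'The Sequential Maximization Technique'," *Opns. Res.* **15** (1967), immediately following reference 1.
3. Bui-Trong-Lieu and P. Huard, "La Méthode des Centres dans un Espace Topologique," *Numer. Math.* **8**, 56–67 (1966).
4. S. Bubeck, "Convex Optimization: Algorithms and Complexity," *Found. Trends Mach. Learn.* **8**, 231–358 (2015).
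5. F. A. Lootsma, "Boundary Properties of Penalty Functions for Constrained Minimization," *Philips Res. Repts. Suppl.* No. 3 (1970).
6. O. Pironneau and E. Polak, "On the Rate of Convergence of Certain Methods of Centers," *Math. Programming* **2**, 230–257 (1972).
7. R. Mifflin, "Rates of Convergence for a Method of Centers Algorithm," *J. Optim. Theory Appl.* **18**, 199–228 (1976).
8. Q. Lin, S. Nadarajah, and N. Soheili, "A Level-Set Method for Convex Optimization with a Feasible Solution Path," *SIAM J. Optim.* **28**, 3290–3311 (2018).
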